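# Compact Value Functions under Item Comparisons: A Square-Root Law for Binary Forest CP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic CP-net can be compiled into a generalized additive value function whose factors are the families of the net. We ask how large the factors must become when the user also makes $m$ comparisons between items, all compatible with the net. For binary forests with complete tables and height $h$, we determine the worst case for every $m\ge3$: it is $h\sqrt m$ up to a factor polylogarithmic in $m$, regardless of the number of variables. On these nets one comparison never enlarges the factors, while three can force a factor containing a constant fraction of all variables. With two parents per variable, one comparison can already do so.

## 1 INTRODUCTION

A system that helps a user choose from a catalogue receives two kinds of information. General statements say which attribute values she prefers, and clicks say that she prefers one particular item to another. Brafman, Domshlak and Kogan [9] combine the two. They compile the statements into a generalized additive (GA) value function with small factors, and then add each click as a set of linear constraints on its tables.

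Their representation theorems cover only the statements. The closest work to ours is the journal version by Brafman and Domshlak [8], which shows that the compact structure cannot always be kept once item comparisons are added. We ask the quantitative question: *how large must the factors be to absorb $m$ comparisons?* We know of no earlier work that determines this growth rate, even for nets without arcs.

Our first contribution (Section 3.1) is a representation theorem for statements and comparisons together. If non-dominance can always be witnessed on $h$ variables, then factors of size $O(h\sqrt m\log^7(2m))$ suffice. This covers binary forests of height $h$ with complete tables. It also covers nets without arcs over arbitrary finite domains, with $h=1$.

Our second contribution (Sections 3.2 and 3.3) consists of lower bounds. On binary forests, $m\ge3$ comparisons can force factors of size $\Omega(h\sqrt m)$. On binary nets with two parents per variable and logarithmic height, a single comparison can force factors of linear size.

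Section 4 discusses the consequences for elicitation. All proofs are in the appendix.

## 2 FORMAL BACKGROUND

### 2.1 CP-NETS

Items are assignments to $n$ variables with finite domains, and $\Omega$ is the set of all items. A CP-net $N$ gives each variable a table that orders its values for each assignment to its parents. The tables are *complete* if all these orders are total. An *improving flip* changes one variable to a value that its table prefers. We write $o\succeq o'$ if a possibly empty sequence of improving flips leads from $o'$ to $o$ [7]. For a consistent TCP-net, which may also contain importance statements, $\succeq$ is the partial order that it entails [9].

The *height* of an acyclic net is the largest number of variables on a directed path. A *binary forest* is an acyclic CP-net with binary variables, complete tables, and at most one parent per variable.

### 2.2 VALUE FUNCTIONS AND COMPARISONS

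A value function $v:\Omega\to\mathbb R$ is consistent with $N$ if $o\succ o'$ implies $v(o)>v(o')$. Its *width* is the least $d$ such that $v$ is a sum of functions of at most $d$ variables each. For binary variables, this is its degree as a multilinear polynomial.

A *comparison* $a\sqsupset b$ of two items requires $v(a)>v(b)$.

**Definition 1** A set $R$ of comparisons is *compatible* with $N$ if some value function consistent with $N$ satisfies all of them. The least width of such a function is $\kappa(N,R)$. We let $K(h,m)$ be the supremum of $\kappa(N,R)$ over all binary forests $N$ of height at most $h$ and all compatible $R$ with $|R|\le m$.

Either kind of information is cheap on its own. An acyclic CP-net has a consistent value function whose factors are its *CP-families*, each consisting of a variable and its parents [6, 9]. A forest therefore needs width at most 2.

Any function on $M$ binary items extends to one of width at most $\log_2M$, by a standard induction. Split the items on a variable, interpolate on the larger part, and correct on the smaller part by a literal times an interpolant. So $m$ comparisons alone need width at most $\log_2(2m)$.

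## 3 GA-DECOMPOSITION WITH COMPARISONS

Our main result gives the cost of having both.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $h\ge1$ and $m\ge3$,*
$$c\,h\sqrt m\ \le\ K(h,m)\ \le\ C\,h\sqrt m\,\log^7m .$$
*Moreover, $K(h,1)\le2$ and $K(h,2)\ge c\sqrt h$.*

It follows from Theorem 3, Corollary 5 and Theorem 6 below.

### 3.1 LOCAL NETS

**Definition 2** A *test* is a function $\tau:\Omega\to\{0,1\}$ such that $o\succeq o'$ implies $\tau(o)\ge\tau(o')$. A consistent net is *$h$-local* if, whenever $o'\not\succeq o$, some test depending on at most $h$ variables has $\tau(o)=1$ and $\tau(o')=0$.

For example, suppose that the variables of a consistent TCP-net fall into groups of size at most $h$, and each statement mentions only one group. Then $\succeq$ is the product of the orders on the groups, so the net is $h$-local.

Tests reduce the representation problem to one about Boolean matrices, which the next lemma solves. The essential requirement is monotonicity on the whole cube.

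**Lemma 2** *For every $k\ge2$ there is a polynomial $Q$ on $\{0,1\}^{k\times k}$, of degree $O(\sqrt k\log^7k)$, such that:*

1. *$Q$ is non-decreasing in every entry;*
2. *$|Q(x)-1|\le1/(4k)$ if $x$ has an all-one row;*
3. *$|Q(x)|\le1/(4k)$ if $x$ has an all-zero column.*

**Theorem 3** *If $N$ is $h$-local and $R$ is a compatible set of $m\ge1$ comparisons, then $\kappa(N,R)=O(h\sqrt m\log^7(2m))$.*

The bound depends neither on $n$ nor on the domain sizes.

### 3.2 BINARY FORESTS

Delete every arc whose child has the same preference in both contexts. Then rename values from the roots down, so that each root prefers 0 and every other variable prefers its parent's value. Call a variable *violated* in an item if it does not have its preferred value. Let $W_X(o)$ count the violated variables on the path from the root to $X$, inclusive.

The next lemma is a convenient form of the known analysis of dominance in binary trees [5, 7].

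**Lemma 4** *In a binary forest, $o\succeq o'$ iff $W_X(o)\le W_X(o')$ for every $X$. Every improving flip strictly decreases $\sum_XW_X$.*

**Corollary 5** *A binary forest of height at most $h$ is $h$-local. Any single compatible comparison is satisfied by a consistent value function over its CP-families.*

Thus compilation invents no preferences on a binary forest: if all consistent functions over the CP-families rank $a$ above $b$, then the net entails $a\succ b$. Several comparisons together can nevertheless be expensive.

**Theorem 6** *We have $K(h,2)=\Omega(\sqrt h)$, and $K(h,m)=\Omega(h\sqrt m)$ for $m\ge3$. The witnessing nets are disjoint unions of directed paths. For $m\le3$, two paths suffice.*

In particular, three comparisons on two paths can force width $\Omega(n)$.

### 3.3 NETS WITH TWO PARENTS

The dependence on height in Theorem 1 does not extend to all acyclic nets of bounded degree.

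**Theorem 7** *For every power of two $r\ge2$ there is an acyclic binary CP-net with complete tables, $O(r)$ variables, height $O(\log r)$, and at most two parents and two children per variable, for which one compatible comparison forces width at least $r$.*

These nets have extended families of bounded size, so without the comparison they compile in polynomial time [9].

## 4 CONSEQUENCES FOR THE METHODOLOGY

In the elicitation loop of [9], each choice from a list of $k$ items adds $k-1$ comparisons. If the linear system becomes infeasible, either the user has contradicted herself or the factors are too small. On an $h$-local net, Theorem 3 gives a width at which only the first explanation remains.

For binary forests and $m\ge3$, our construction uses $O(n)+2^{O(h\sqrt m\log^8m)}$ table entries, while $2^{\Omega(h\sqrt m)}$ can be necessary. The upper bound is an existence result, not a polynomial-time algorithm. The lower bounds concern worst-case comparisons and consistency on all of $\Omega$, as in [9]. We do not claim that a particular display rule produces these comparisons.

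The case $h=1$ also concerns $d$-additive capacities [12], which are normalized monotone set functions of degree at most $d$. Any $m$ comparisons of sets that are jointly compatible with strict inclusion are represented by an $O(\sqrt m\log^7(2m))$-additive capacity, and order $\sqrt m$ can be necessary. Gilbert et al. [11] minimize the degree for given comparisons without imposing monotonicity. In that setting the logarithmic bound of Section 2.2 applies.

## 5 CONCLUSION

A binary forest alone needs factors of size at most two, and $m$ comparisons alone need factors of logarithmic size. Together, for $m\ge3$, they need size $h\sqrt m$ in the worst case, up to logarithms of $m$.

Two gaps remain. Can the logarithms in Theorem 1 be removed? And where does $K(h,2)$ lie between our bounds $\Omega(\sqrt h)$ and $O(h)$?

## A PROOFS

### A.1 RESULTS USED

**(F1) Conjunctions [10, 2].** For $0<\delta\le1/3$, some polynomial of degree $O(\sqrt{k\log(1/\delta)})$ is within $\delta$ of AND on $\{0,1\}^k$.

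**(F2) Paturi's theorem [18], in the form given by [15].** For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $a\le j<b$ be integers. If a univariate polynomial satisfies $|q|\le1$ on the integers of $[a,b]$ and $|q(j+1)-q(j)|\ge\varepsilon$, then $\deg q\ge c_\varepsilon\sqrt{(j-a+1)(b-j)}$.

**(F3) Group testing [3, 2].** There is a polynomial $\Phi$ of degree $O(\sqrt k)$ in variables $(y_T)_{T\subseteq[k]}$, with $|\Phi|\le1$ on all Boolean inputs, such that
$$(-1)^{|s|}\,\Phi\big((\textstyle\bigvee_{i\in T}s_i)_T\big)\ge1/3\qquad\text{for all }s\in\{0,1\}^k.$$
It comes from Belovs's quantum algorithm that learns $s$ with $O(\sqrt k)$ OR queries; see also [4].

**(F4) Robustness [20].** If a polynomial $\Phi$ satisfies $|\Phi|\le1$ on the Boolean cube, then some polynomial $\tilde\Phi$ of degree $O(\deg\Phi+1)$ satisfies $|\tilde\Phi(y+\delta)-\Phi(y)|\le1/6$ for all Boolean $y$ and all $\|\delta\|_\infty\le1/3$.

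### A.2 THE UPPER BOUND

**Proof of Lemma 2.** We read $x$ as a zero-sum game. Its value is monotone in $x$ and distinguishes an all-one row from an all-zero column. A random perturbation makes the value easy to certify. The analysis uses the sampling argument of [1, 16] and the memorylessness of exponential perturbations, as in [13].

Set
$$\gamma=\frac1{40k^3},\quad\beta=2\ln\frac k\gamma,\quad\eta=\frac1{4\beta},\quad T=\lceil8\beta^2\ln(4k)\rceil,\quad s=\Big\lceil\log_2\frac{k^T}\gamma\Big\rceil .$$
Then $s=O(\log^4k)$.

*Step 1: a monotone target.* Let $g_1,\dots,g_k,g'_1,\dots,g'_k$ be independent exponential variables of rate $\beta$. Let $V(x)$ be the value of the game in which the maximizing row player receives $x_{ij}+g_i-g'_j$. Put $F(x)=\Pr[V(x)>1/2]$. This function is non-decreasing in $x$.

An all-one row gives $V\ge1-\max_jg'_j$, and an all-zero column gives $V\le\max_ig_i$. Since $ke^{-\beta/2}=\gamma$, we have $F\ge1-\gamma$ in the first case and $F\le\gamma$ in the second.

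*Step 2: uniqueness.* For fixed $x$ and $g'$, the value is convex in $g$, and every optimal row strategy is a subgradient. Convex functions are differentiable almost everywhere, so the optimal row strategy is almost surely unique. The symmetric argument applies to columns, and both apply to subgames. Hence, almost surely, every subgame of every $x$ has a unique equilibrium.

*Step 3: small supports.* Fix $x$. We show that the row support exceeds $s$ with probability at most $\gamma$. We may assume $s<k$.

Let $\nu$ be any column strategy, and let $\tilde\nu$ be the empirical distribution of $T$ samples from it. By Hoeffding's inequality, $\|x\nu-x\tilde\nu\|_\infty>\eta$ has probability at most $2ke^{-2T\eta^2}\le1/2$. So every $\nu$ is approximated in this sense by one of at most $k^T$ fixed distributions $\tilde\nu$.

If $\nu$ is the optimal column strategy, all rows in the optimal row support maximize $(x\nu)_i+g_i$. A support larger than $s$ therefore implies that, for some $\tilde\nu$, the $s+1$ largest numbers $\xi_i=(x\tilde\nu)_i+g_i$ lie within $2\eta$ of each other.

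Fix $\tilde\nu$. Condition on the set of indices of the $s$ largest $\xi_i$ and on the values of the others, whose maximum we call $y$. The $s$ largest are then independent, and each is distributed as $\max\{y,(x\tilde\nu)_i\}$ plus an exponential of rate $\beta$. Each is at most $y+2\eta$ with probability at most $2\eta\beta=1/2$. A union bound gives $k^T2^{-s}\le\gamma$. The same argument applies to the column support.

*Step 4: certificates.* Fix a perturbation for which Step 2 holds. For non-empty $I,J\subseteq[k]$ of size at most $s$, let $E_{I,J}(x)$ indicate that the equilibrium has supports $I,J$ and that $V(x)>1/2$. There are at most $k^{2s}$ such pairs. The sum of these indicators is the indicator that $V(x)>1/2$ and both supports have size at most $s$.

By uniqueness, $E_{I,J}(x)=1$ exactly when both of the following hold:

- the equilibrium of the subgame $I\times J$ has full supports and value above $1/2$;
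- no row outside $I$ and no column outside $J$ is a profitable deviation from it.

Once the entries in $I\times J$ are fixed, the first condition is decided. The second is then a conjunction of at most $2k$ conditions, each on at most $s$ entries.

Represent each of these conditions exactly in degree at most $s$, and apply (F1) with $\delta=\gamma k^{-2s}$. Multiply by the exact indicator of the contents of $I\times J$, and sum over the contents that satisfy the first condition. This approximates $E_{I,J}$ within $\delta$, in degree
$$s^2+O\big(s\sqrt{ks\log k}\big)=O(\sqrt k\log^7k).$$

Now sum over $I,J$ and take the expectation over the perturbation. By Step 3, the resulting polynomial $Q_0$ satisfies $|Q_0-F|\le3\gamma$ on the whole cube.

*Step 5: exact monotonicity.* Changing an entry from 0 to 1 decreases $Q_0$ by at most $6\gamma$. Hence $Q=Q_0+6\gamma\sum_{ij}x_{ij}$ is non-decreasing. Its error in items 2 and 3 is at most $4\gamma+6\gamma k^2\le1/(4k)$. ∎

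**Proof of Theorem 3.** List the distinct items occurring in $R$ as $z_1,\dots,z_M$, in non-decreasing order of some value function consistent with $N$ and $R$. Here $2\le M\le2m$. For $i>j$ we have $z_j\not\succeq z_i$. Choose a test $\tau_{ij}$ on at most $h$ variables with $\tau_{ij}(z_i)=1$ and $\tau_{ij}(z_j)=0$.

For $1\le t<M$, arrange these witnesses in a matrix, as in a Karchmer–Wigderson game [14]:
$$A_t(o)=\big(\tau_{ij}(o)\big)_{i>t,\ j\le t}.$$
Pad it to size $M\times M$ by repeating rows and columns. The matrix $A_t(z_i)$ has an all-one row if $i>t$, and an all-zero column if $i\le t$.

Take $Q$ from Lemma 2 with $k=M$, and let $v_0(o)=\sum_tQ(A_t(o))$. Then $|v_0(z_i)-(i-1)|<1/4$, so $v_0$ satisfies $R$. It is non-decreasing with respect to $\succeq$ and has width at most $h\deg Q$.

The sum of all tests on at most $h$ variables is strictly increasing with respect to $\succ$, by locality. Adding a small positive multiple of it to $v_0$ completes the proof. ∎

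For the table count in Section 4, note that $v_0$ is a polynomial in fewer than $M^2$ tests. It has at most $M^{2\deg Q}$ monomials, each on at most $h\deg Q$ variables. On a forest, $-\sum_XW_X$ can serve as the strictly increasing term, and it needs $O(n)$ entries.

### A.3 DOMINANCE IN FORESTS

**Proof of Lemma 4.** An improving flip of $Y$ removes the violation at $Y$ and toggles the violations at its children. A path from a root contains at most one of these children, and only if it contains $Y$. So no $W_X$ increases, and $W_Y$ decreases.

Conversely, suppose that $o\ne o'$ and $W_X(o)\le W_X(o')$ for all $X$. Call $Y$ a *candidate* if it is violated in $o'$ and $W_Y(o')>W_Y(o)$. The counts determine the item, so they differ somewhere. A topmost variable at which they differ is a candidate.

Take a deepest candidate $Y$. If a child $Z$ of $Y$ were violated in $o'$, then
$$W_Z(o')=W_Y(o')+1>W_Y(o)+1\ge W_Z(o),$$
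and $Z$ would be a deeper candidate. So flipping $Y$ in $o'$ is improving, lowers $W_Y$ by one, and changes no other count. Induction on $\sum_X(W_X(o')-W_X(o))$ gives $o\succeq o'$. ∎

**Proof of Corollary 5.** If $b\not\succeq a$, then $W_X(a)<W_X(b)$ for some $X$. The indicator of $W_X(\cdot)\le W_X(a)$ is a test on at most $h$ variables, which proves locality.

If $a\sqsupset b$ is compatible, then $b\not\succeq a$. With the same $X$ and a small $\varepsilon>0$, the function $-W_X-\varepsilon\sum_YW_Y$ is consistent with $N$ and satisfies the comparison. It is a linear combination of violation indicators, each of which depends on one CP-family. ∎

### A.4 THE LOWER BOUND FOR FORESTS

Fix an integer $L\ge0$, and put $\mathbf u=(0,0)$ and $\mathbf w=(1,1)$. Let $S$ be the set of points of $\{-L,\dots,L+1\}^2$ with exactly one positive coordinate, and let $D=S\cup\{\mathbf u,\mathbf w\}$. The reflection $z\mapsto\mathbf w-z$ preserves $D$. We write $\delta_z$ for a point mass and $\langle\cdot,\cdot\rangle$ for the sum of pointwise products.

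The first lemma says that a low-degree polynomial bounded on $D$ can hardly distinguish $\mathbf u$ from $\mathbf w$.

**Lemma 8** *For every $\varepsilon>0$ there is $c>0$, independent of $L$, with the following property. Some $e:D\to\mathbb R$ with $\|e\|_1\le\varepsilon$ makes $\psi=\delta_{\mathbf w}-\delta_{\mathbf u}-e$ orthogonal to all polynomials of total degree less than $c(L+1)$.*

**Proof.** Let $c=\min\{1/2,\,c_{\varepsilon/2}/4\}$. Suppose that $\deg q<c(L+1)$ and $|q|\le1$ on $D$. We claim that $|q(\mathbf w)-q(\mathbf u)|\le\varepsilon$.

If $L\le1$, then $q$ is constant. Otherwise let $L'=\lfloor L/2\rfloor\ge(L+1)/4$. For all integers $|t|\le L'$, the points
$$(2t,-t)\qquad\text{and}\qquad(1+t,1-2t)$$
lie in $D$. At $t=0$ they are $\mathbf u$ and $\mathbf w$, and at $t=1$ both equal $(2,-1)$. By (F2), applied along each line, both $q(\mathbf u)$ and $q(\mathbf w)$ are within $\varepsilon/2$ of $q(2,-1)$. This proves the claim.

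Thus $q\mapsto q(\mathbf w)-q(\mathbf u)$ has norm at most $\varepsilon$ on a subspace of $\ell_\infty(D)$. Let $e$ represent a Hahn–Banach extension of it. ∎

The next lemma gains a factor $\sqrt k$. Its reduction from OR to parity is due to Ben-David, Bouland, Garg and Kothari [4]. They finish with Sherstov's direct product theorem [19]. Our polynomial is bounded only on $D^k$, so we prove the last step directly.

**Lemma 9** *Let $P$ be a polynomial in $2k$ variables with values in $[0,1]$ on $D^k$. Suppose that $P(\mathbf u,\dots,\mathbf u)=0$ and that $P\ge1/2$ on the rest of $\{\mathbf u,\mathbf w\}^k$. Then $\deg P=\Omega((L+1)\sqrt k)$.*

**Proof.** Identify $\{\mathbf u,\mathbf w\}^k$ with $\{0,1\}^k$. For $T\subseteq[k]$, obtain $P_T$ from $1-(1-P)^2$ by fixing the blocks outside $T$ to $\mathbf u$. Then $P_T$ lies in $[0,1]$ on $D^k$, and it is within $1/4$ of $\bigvee_{i\in T}s_i$ at every $s\in\{0,1\}^k$.

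Apply (F4) to the polynomial of (F3), obtaining $\tilde\Phi$ of degree $r=O(\sqrt k)$. Put $G=\tilde\Phi((P_T)_T)$. Then
$$\deg G\le2r\deg P,\qquad(-1)^{|s|}G(s)\ge1/6\quad\text{on }\{0,1\}^k.$$

For any $y$ with coordinates in $[0,1]$, the polynomial $\lambda\mapsto\tilde\Phi(\lambda y/3)$ is bounded by $7/6$ on $[-1,1]$. By Chebyshev's extremal growth bound, its absolute value at $\lambda=3$ is at most $\frac76\cdot6^r$. Hence $|G|\le B^k$ on $D^k$, for an absolute constant $B\ge1$.

Apply Lemma 8 with $1/\varepsilon=1+(10B)^2$, and put $d_0=c(L+1)$. Suppose that $\deg G<d_0k/2$, and consider the polynomial
$$H(\lambda)=\big\langle G,(\delta_{\mathbf w}-\delta_{\mathbf u}-\lambda e)^{\otimes k}\big\rangle=\big\langle G,(\psi+(1-\lambda)e)^{\otimes k}\big\rangle .$$
The first expression gives $|H(0)|\ge2^k/6$. It also gives $|H(\lambda)|\le(3B)^k$ on the complex circle $|\lambda|=1/\varepsilon$.

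Expand the second expression. Any term with at least $k/2$ factors $\psi$ vanishes, because each monomial of $G$ has degree less than $d_0$ in one of those blocks. Therefore $(1-\lambda)^{\lceil k/2\rceil}$ divides $H$. On the circle we have $|1-\lambda|\ge(10B)^2$. The maximum modulus principle, applied to the quotient, now yields
$$|H(0)|\le(3B)^k/(10B)^k<2^k/6,$$
a contradiction. So $\deg P\ge d_0k/(4r)$. ∎

**Proof of Theorem 6.** Let $L=\lfloor(h-1)/4\rfloor$, so that $L+1\ge h/4$.

*Counters.* A *counter* is a path $X_1\to\dots\to X_{4L+1}$ in the normal form of Section 3.2. It is *on* if at most $2L$ of its variables are violated, and *off* otherwise. Its best state is on and its worst state is off. By Lemma 4 it has a worst on-state, in which exactly the first $2L$ variables are violated. It also has a best off-state, in which exactly the last $2L+1$ are violated.

Our net is a disjoint union of a set $\mathcal C$ of counters. Let $\mathrm{on}(o)$ be the set of counters that are on in $o$. For $A\subseteq\mathcal C$ there is a worst item $\mathrm{low}(A)$ with $\mathrm{on}\supseteq A$, and a best item $\mathrm{high}(A)$ with $\mathrm{on}\subseteq A$. Both have $\mathrm{on}=A$.

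Write $A\sqsupset B$ for the single comparison $\mathrm{low}(A)\sqsupset\mathrm{high}(B)$. For a function $v$ consistent with the net, it is equivalent to
$$v(o)>v(o')\quad\text{whenever }\mathrm{on}(o)\supseteq A\text{ and }\mathrm{on}(o')\subseteq B.\tag{1}$$
A family of such comparisons is compatible if some non-decreasing set function $g$ has $g(A)>g(B)$ for each of them. Indeed, $g(\mathrm{on}(\cdot))-\varepsilon\sum_XW_X$ then works for small $\varepsilon>0$.

*Symmetrization.* Let $v$ be consistent with the net and the comparisons, and have width $d$. In every counter, fix the even-indexed variables to 0. If $j$ of the $2L+1$ free variables equal 1, the counter has $2j-1$ or $2j$ violations. Define its *level* as $L+1-j\in\{-L,\dots,L+1\}$. The counter is on exactly when its level is positive.

Let $p$ be the average of $v$ over the restricted items with given levels. As in [17], $p$ is a polynomial of total degree at most $d$ in the levels. This is because a product of $i$ distinct free variables of one counter averages to $\binom ji/\binom{2L+1}i$.

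Changing a free variable from 1 to 0 is an improving flip. Doing this to a uniformly chosen 1 carries the uniform distribution on one level to that on the next. So $p$ is strictly increasing in each level. Normalize $p$ to be 0 when all levels are 0, and 1 when all levels are 1.

*Two comparisons.* Take counters $x,y$ with $\{x\}\sqsupset\emptyset$ and $\{x,y\}\sqsupset\{x\}$. These are compatible, using $g(A)=|A|$. By (1) and monotonicity, $p(t,0)\in[0,1]$ for integers $0\le t\le L+1$, and $p(1,t)\in[0,1]$ for integers $-L\le t\le1$. One of $p(1,0)-p(0,0)$ and $p(1,1)-p(1,0)$ is at least $1/2$. By (F2), $d=\Omega(\sqrt{L+1})$.

*At least three comparisons.* Let $k=\max\{1,\lfloor m/5\rfloor\}$. Put two counters $x_{ij},y_{ij}$ in each cell of a $k\times k$ array. Let $\mathrm{Row}_i$ and $\mathrm{Col}_i$ be the sets of counters in row $i$ and column $i$. For each $i$, impose
$$\{x_{ii}\}\sqsupset\emptyset,\quad\{y_{ii}\}\sqsupset\emptyset,\quad\mathcal C\sqsupset\mathcal C\setminus\{x_{ii}\},\quad\mathcal C\sqsupset\mathcal C\setminus\{y_{ii}\},\tag{2}$$
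$$\mathrm{Row}_i\sqsupset\mathcal C\setminus\mathrm{Col}_i.\tag{3}$$
These $5k$ comparisons are compatible, using
$$g(A)=[A\ne\emptyset]+[A=\mathcal C]+[A\text{ contains some }\mathrm{Row}_i].$$

When $k=1$, we use instead the three comparisons $\{x\}\sqsupset\emptyset$, $\{y\}\sqsupset\{x\}$ and $\{x,y\}\sqsupset\{y\}$. They are compatible, using $g(A)=[x\in A]+2[y\in A]$, and by (1) they imply (2) and (3). So we always use at most $m$ comparisons.

View the argument of $p$ as a $k\times k$ array of pairs of levels. We claim that $p\in[0,1]$ on every array over $D$ that is constant along rows, and on every one that is constant along columns. If all entries are $\mathbf u$ or $\mathbf w$, this follows from monotonicity. Otherwise some diagonal entry lies in $S$. Exactly one counter of that cell is then on, and (2) gives $0<p<1$.

Let $\rho_i$ be the array with $\mathbf w$ in row $i$ and $\mathbf u$ elsewhere. Let $\chi_i$ have $\mathbf u$ in column $i$ and $\mathbf w$ elsewhere. By (3), $p(\rho_i)>p(\chi_i)$. Hence one of the following holds for a set $I$ of at least $k/2$ indices.

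- We have $p(\rho_i)\ge1/2$ for all $i\in I$. For $z\in D^I$, fill row $i\in I$ with $z_i$ and the other rows with $\mathbf u$. Let $P(z)$ be the value of $p$ on this array.
- We have $p(\chi_i)\le1/2$ for all $i\in I$. Fill column $i\in I$ with $\mathbf w-z_i$ and the other columns with $\mathbf w$. Let $P(z)$ be the value of $1-p$ on this array.

In both cases, the claim and monotonicity show that $P$ satisfies the hypotheses of Lemma 9. Thus $d\ge\deg P=\Omega((L+1)\sqrt{|I|})=\Omega(h\sqrt m)$. ∎

### A.5 TWO PARENTS

**Proof of Theorem 7.** Take a monotone circuit $f$ on $2r$ inputs such that $f(s,\neg s)$ is the parity of $s\in\{0,1\}^r$. To build it, combine pairs $(p,\bar p)$ and $(q,\bar q)$ along a balanced binary tree into
$$\big((p\wedge\bar q)\vee(\bar p\wedge q),\ \ (p\wedge q)\vee(\bar p\wedge\bar q)\big).$$
The circuit has size $O(r)$, depth $O(\log r)$, and fan-in and fan-out at most two. Its dual $f'$, obtained by exchanging AND and OR, satisfies $f'(\neg x)=\neg f(x)$.

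For each input $i$, the net has two roots $A_i,B_i$ that prefer 1. It also has a variable for every node of $f$ and every node of $f'$, with these tables:

- input node $i$ of $f$ prefers 1 iff $(A_i,B_i)=(1,0)$;
- input node $i$ of $f'$ prefers 1 iff $(A_i,B_i)=(0,1)$;
- each gate prefers the result of its operation on its parents.

Let $Z,Z'$ be the output variables. Let $a$ be the all-zero item, and let $b$ have ones exactly at the roots, $Z$ and $Z'$. The comparison is $a\sqsupset b$.

*Compatibility.* It suffices to show that $b\not\succeq a$. Suppose that an improving sequence leads from $a$ to $b$. Let $y_i$ and $y'_i$ indicate whether input node $i$ of $f$ and of $f'$, respectively, ever equals 1. Roots never return to 0, so $(A_i,B_i)$ cannot take both values $(1,0)$ and $(0,1)$. Hence $y\le\neg y'$.

By induction along each circuit, a node that ever equals 1 evaluates to 1 on $y$ or on $y'$, respectively. So $f(y)=1$ and $f'(y')=1$, and the latter means $f(\neg y')=0$. This contradicts monotonicity.

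*Width.* For $x\in\{0,1\}^{2r}$, let $o_x$ have $A_i=x_i$, all $B_i=1$, $Z=1$, and all other variables 0.

If $f(x)=1$, then $o_x\succeq a$. Starting from $a$, raise the $A_i$ with $x_i=1$, and evaluate $f$ in topological order. Then raise all $B_i$, and reset the nodes of $f$ other than $Z$ to 0 in topological order.

If $f(x)=0$, then $b\succeq o_x$. Starting from $o_x$, evaluate $f'$ on $\neg x$, which raises $Z'$. Then raise the remaining $A_i$, and reset the nodes of $f'$ other than $Z'$.

Let $v$ be consistent with the net and satisfy $v(a)>v(b)$. The polynomial $q(s)=v(o_{(s,\neg s)})$ is then larger at every odd $s$ than at any even $s$. Thus $\sum_s(-1)^{|s|}q(s)\ne0$, so $q$ has degree $r$. The width of $v$ is therefore at least $r$. ∎
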